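# Attainable Maximum Deviation Curves of Location Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** The maximum deviation curve records how far a univariate location estimate can move, relative to the range of the data, when $m$ of $n$ observations are replaced. Croux (1996) found a staircase lower bound and attained it at any single value of $m$. We determine which entire curves are possible for affine equivariant estimators. They are described by a system of knapsack inequalities, and each of them is matched or improved at all $m$ by one L-estimator. No estimator meets more than two steps of Croux's staircase, and we identify all sets of values of $m$ at which the bound can be attained simultaneously. If the breakdown point is fixed strictly between 0 and 1/2, the relevant staircase is higher and has on the order of $\sqrt n$ steps. One estimator can meet at most $2^{(1+o(1))\log n/\log\log n}$ of them. The base 2 is sharp along a subsequence, whereas for almost all sample sizes the correct base is the golden ratio.

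**Key words:** Admissibility, Breakdown point, Knapsack inequality, L-estimator, Maximum deviation, Trimmed mean.

**AMS subject classifications:** 62G35, 62C07, 90C10

## 1 Introduction

A data analyst seldom knows how many observations are contaminated. A robust estimator should therefore be judged by its behavior at all amounts of contamination together. A lower bound which is sharp at each amount separately does not say what a single estimator can achieve. This article answers that question for the distribution-free criterion of Croux (1996).

An *estimator* will be a function $T:\mathbb R^n\to\mathbb R$ which is symmetric in its arguments and satisfies $T(aX+b)=aT(X)+b$ for all real $a$ and $b$. Write $N_m(X)$ for the data sets obtained from $X$ by replacing at most $m$ observations.

**Definition** (Croux 1996)**:** The maximum deviation curve of $T$ is

$$\mathrm{MDC}(m,T)=\sup\{|T(X)-T(X')|;\ X\in[-\tfrac12,\tfrac12]^n,\ X'\in N_m(X)\}.$$

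Let $R(X)$ be the range of $X$. By equivariance, a finite $\mathrm{MDC}(m,T)$ is the smallest constant for which

$$|T(X)-T(X')|\le \mathrm{MDC}(m,T)\min\{R(X),R(X')\}\quad\text{whenever }X'\in N_m(X).\tag{1.1}$$

The case of zero range is the exact fit property: if $n-m$ observations coincide, the estimate equals their common value. We call the largest $m$ with $\mathrm{MDC}(m,T)<\infty$ the *tolerance* of $T$. By exact fit it is less than $n/2$. If it equals $r$, the breakdown point read from the curve is $(r+1)/n$.

Croux proved two lower bounds. Every estimator satisfies

$$\mathrm{MDC}(m,T)\ge B(m):=\frac1{\lceil n/m\rceil-2}\qquad(1\le m<n/2),\tag{1.2}$$

and every estimator with tolerance at least $r$ satisfies

$$\mathrm{MDC}(m,T)\ge B_r(m):=\frac1{\lceil (n-2r)/m\rceil}\qquad(1\le m\le r).\tag{1.3}$$

Both bounds are staircases. A *step* is a maximal set of values of $m$ on which the bound is constant, and $T$ *meets* the step if equality holds somewhere on it. For each $r$, Croux constructed an L-estimator $\mathrm{WT}^r_n$ attaining (1.2) at $m=r$. He pointed out that this optimality is only pointwise, and recommended the 25%-trimmed mean because its curve stays near the bound.

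The constant $B(m)$ also occurs in the work of Dolev et al. (1986) on approximate agreement, with a chain argument for the lower bound and an average of equally spaced order statistics for the upper bound. There too the number of faulty values is fixed in advance. Other related criteria, such as the maxbias curves in Croux and Haesbroeck (2002) and the empirical sensitivity of Iverson et al. (2026), refer to a model distribution. To our knowledge, the set of possible maximum deviation curves has not been described before.

Section 2 gives this description. It combines Croux's telescoping argument with the subadditive functions used for valid inequalities in integer programming (Gomory 1969, Aráoz 1974). Section 3 shows that pointwise optimality for (1.2) can be extended to two steps, and never to three. Section 4 treats the same question for (1.3), where the answer depends on the arithmetic of $n-2r$. Section 5 revisits $\mathrm{WT}^r_n$ and the 25%-trimmed mean.

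## 2 The Set of All Maximum Deviation Curves

Fix $1\le r<n/2$ and put $N=n-2r$. An L-estimator has the form $L(X)=\sum_i w_ix_{(i)}$, with nonnegative weights that sum to one and satisfy $w_i=w_{n+1-i}$. We recall Theorem 2 of Croux (1996), with a short proof.

**Lemma 1.** *If $w_1=\dots=w_r=0$ and $m\le r$, then $\mathrm{MDC}(m,L)$ is the largest sum of $m$ consecutive weights.*

**Proof:** Put $V(c)=w_1+\dots+w_c$. Let $c(t)$ and $c'(t)$ count the observations exceeding $t$ in $X$ and in $X'\in N_m(X)$. Then $|c-c'|\le m$ and

$$L(X)-L(X')=\int\{V(c(t))-V(c'(t))\}\,dt .$$

The integrand vanishes outside $[x_{(1)},x_{(n)}]$, since $V(c)=0$ for $c\le r$ and $V(c)=1$ for $c\ge n-r$. Elsewhere it is bounded by the stated sum. Suitable data sets of zeros and ones give equality. $\square$

A *cover* is a finite list $m_1,\dots,m_s$ of elements of $\{1,\dots,r\}$, repetitions allowed, with $m_1+\dots+m_s\ge N$. Given $f:\{1,\dots,r\}\to[0,\infty)$, the *cost* of a list is $\sum_i f(m_i)$. The central condition of this paper is

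$$f(m_1)+\dots+f(m_s)\ge1\quad\text{for every cover }m_1,\dots,m_s.\tag{C}$$

Taking $N$ copies of $m$ shows that (C) implies $f(m)\ge1/N$.

**Theorem 1.** *For $f:\{1,\dots,r\}\to[0,\infty)$ the following are equivalent.*

(i) *Some estimator satisfies $\mathrm{MDC}(m,T)\le f(m)$ for all $m\le r$.*

(ii) *Some L-estimator does so.*

(iii) *Condition (C) holds.*

**Proof:** Clearly (ii) implies (i). Assume (i), and let $X^i$ consist of $i$ ones and $n-i$ zeros. Exact fit gives $T(X^r)=0$ and $T(X^{n-r})=1$. A cover allows us to pass from $X^r$ to $X^{n-r}$ in $s$ moves, of which the $i$th changes at most $m_i$ zeros into ones. That move changes $T$ by at most $f(m_i)$, which proves (iii).

Assume (iii). For $x=0,\dots,N$ define

$$g(x)=\min\Big\{1,\ \min\big\{\textstyle\sum_i f(m_i);\ \sum_i m_i\ge x\big\}\Big\},$$

where the empty list is allowed. Then $g$ is nondecreasing, $g(0)=0$ and $g(N)=1$. Appending $m$ to a cheapest list shows that $g(x')-g(x)\le f(m)$ whenever $0\le x'-x\le m$. Hence any $m$ or fewer consecutive increments $u_i=g(i)-g(i-1)$ have sum at most $f(m)$. The same is true of the symmetric weights

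$$w_{r+i}=\tfrac12(u_i+u_{N+1-i})\qquad(i=1,\dots,N),\tag{2.1}$$

all other weights being zero. Lemma 1 gives (ii). $\square$

The bound (1.3) is what (C) says for covers with equal parts. The next theorem shows that a curve is subject to no constraint other than monotonicity and (C).

**Theorem 2.** *A function $f:\{1,\dots,r\}\to[0,\infty)$ is the finite part of the maximum deviation curve of an estimator with tolerance $r$ if and only if it is nondecreasing and satisfies (C).*

**Proof:** Necessity follows from the definition and Theorem 1. For sufficiency, let $L$ have the weights (2.1). Note that $0<g(1)/2\le w_{n-r}\le f(1)$. Put $F=f(r)$ and $A=1+2NF$, so that

$$A\ge3,\qquad A\ge F,\qquad f(1)(A-1)\ge2F.$$

For $1\le m\le r$, let $Y_m$ consist of $n-r-1$ zeros, $r+1-m$ ones and $m$ copies of $A$. Call the data set $aY_m+b$ *positive* if $a>0$ and *negative* if $a<0$. It has three distinct values separated by unequal gaps, so it determines $a$, $b$ and $m$. We may therefore define an estimator by

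$$T(aY_m+b)=af(m)+b\quad(a\ne0),\qquad T=L\ \text{ on all other data sets}.$$

Since $L(Y_m)=w_{n-r}\le f(m)$, we have $T\ge L$ on positive sets and $T\le L$ on negative sets.

Replacing the $m$ copies of $A$ in $Y_m$ by zeros gives a data set of range 1 at which $T=L=0$. Thus $\mathrm{MDC}(m,T)\ge f(m)$. The data set with $n-r-1$ zeros and $r+1$ ones has estimate $w_{n-r}>0$, so exact fit fails and $\mathrm{MDC}(r+1,T)=\infty$.

It remains to show that

$$T(X)-T(X')\le f(j)\min\{R(X),R(X')\}\tag{2.2}$$

whenever $X$ and $X'$ have a common subsample $G$ of size $n-j$, with $1\le j\le r$. If $X$ is not positive and $X'$ is not negative, the left side is at most $L(X)-L(X')$ and (2.2) holds. In the remaining case we may assume that $X$ is positive, passing to the pair $(-X',-X)$ if necessary. By equivariance we may take $X=Y_m$.

Every value of $Y_m$ occurs fewer than $n-r$ times. Hence $G$ contains two distinct values and $R(G)\ge1$. If $j<m$, then $G$ contains $A$ and $R(G)\ge A-1$. Whether $j\ge m$ or $j<m$, we obtain

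$$T(X)=f(m)\le f(j)R(G).$$

This proves (2.2) when $T(X')\ge0$.

Suppose finally that $T(X')<0$. At most $r$ observations of $X'$ lie below zero, so $L(X')\ge0$. Thus $X'$ is a negative set, say $X'=b-cY_l$ with $c>0$. Its smallest value satisfies

$$b-cA\le b-cf(l)=T(X')<0,$$

and therefore does not occur in $G$. It follows that $j\ge l$, and that $b-c$ and $b$ both belong to $\{0,1,A\}$. In particular $1\le c\le A$ and $\min\{R(X),R(X')\}=A$. Now

$$T(X)-T(X')=f(m)-b+cf(l).$$

If $b=1$, then $c=1$ and this is at most $2F\le f(j)A$. If $b=A$, it is at most $cf(l)\le f(j)A$. $\square$

The estimator in this proof may be discontinuous, and serves only to show that the description is complete. For choosing an estimator, the following consequences matter more.

**Corollary 1:** For every estimator there is an L-estimator whose maximum deviation curve is nowhere larger. For tolerance $r\ge1$, apply Theorem 1 to the finite part of the curve; for tolerance zero there is nothing to prove.

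**Corollary 2:** Call $T$ *admissible* if no estimator has a curve that is nowhere larger and somewhere smaller. An estimator with tolerance $r\ge1$ and curve $f$ is admissible if and only if every $m\le r$ occurs in a cover of cost exactly one.

To see this, suppose that $m$ occurs in no such cover. Since $f\ge1/N$, the costs of the covers containing $m$ are bounded away from one. We can then lower $f(m)$ without violating (C), and Theorem 1 supplies a better estimator.

Conversely, if every $m\le r$ occurs in such a cover, a curve below $f$ must agree with $f$ on $\{1,\dots,r\}$. It cannot be finite at $r+1$ either. Indeed, deleting a part 1 from a cover of cost one leaves a list with sum at least $N-1$ and cost less than one, contrary to (C) for $r+1$.

## 3 Pointwise versus Uniform Optimality

We now determine at which amounts of contamination one estimator can attain (1.2).

**Theorem 3.** *Let $S$ be a nonempty set of positive integers less than $n/2$. Put*

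$$r=\max S,\qquad k=\lceil n/r\rceil,\qquad q=n-(k-1)r.$$

*There is an estimator with $\mathrm{MDC}(m,T)=B(m)$ for all $m\in S$ if and only if each $m\in S$ satisfies*

$$\lceil n/m\rceil=k,\qquad\text{or}\qquad \lceil n/m\rceil=k+1\ \text{ and }\ m<q.\tag{3.1}$$

*In particular, an estimator meets at most two steps of (1.2), and if it meets two, they are adjacent.*

**Proof:** Note that $k\ge3$, $1\le q\le r$ and $N=(k-3)r+q$. Suppose that $T$ attains the bound on $S$. Its curve satisfies (C). Take $m\in S$ and put $l=\lceil n/m\rceil\ge k$.

If $l=k+1$ and $m\ge q$, then $k-3$ copies of $r$ and one copy of $m$ form a cover. Its cost is

$$\frac{k-3}{k-2}+\frac1{k-1}<1,$$

which is impossible.

Suppose next that $b=l-k\ge2$, and put $s=\max\{0,\lceil k/b\rceil-2\}$. Then

$$k-2b\le sb\le k-3.$$

The second inequality is clear for $s=0$, and otherwise follows from $sb\le k-b-1$. Take $s$ copies of $r$ and $l-3-s$ copies of $m$. Since $r\ge n/k$ and $m\ge n/l$, their sum is at least

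$$n\Big(1-\frac3l+\frac{sb}{kl}\Big)\ge n\Big(1-\frac2k\Big)\ge N.$$

They thus form a cover, with cost

$$\frac s{k-2}+\frac{l-3-s}{l-2}=1-\frac{k-2-sb}{(k-2)(l-2)}<1.\tag{3.2}$$

This contradiction proves that (3.1) is necessary.

For sufficiency put $j=k-2$ and consider the blocks of ranks

$$I_i=\{ir+1,\dots,ir+q\}\qquad(i=1,\dots,j).\tag{3.3}$$

The last block ends at $n-r$. Give the first and the last rank of $I_i$ the weights

$$\frac{j+1-i}{j(j+1)}\qquad\text{and}\qquad\frac{i}{j(j+1)},$$

adding the two if $q=1$. These weights are symmetric and sum to one.

A window of $m\le r$ consecutive ranks contains at most one first rank and at most one last rank. The two ends of one block weigh $1/j$ together. The last rank of one block and the first rank of the next weigh $1/(j+1)$ together, and no single end weighs more than that. A window with $m<q$ cannot contain both ends of a block. By Lemma 1 the curve is at most $1/j$ for $m\le r$, and at most $1/(j+1)$ for $m<q$. It therefore equals $B(m)$ under (3.1). $\square$

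For instance, if $n=4r$ with $r\ge 2$, the estimator

$$\frac{2x_{(r+1)}+x_{(2r)}+x_{(2r+1)}+2x_{(3r)}}6$$

attains (1.2) at every contamination level from 20% to 25%, both included. No estimator which attains it at 25% does so anywhere below 20%.

**Remark:** The limit of two steps persists for Croux's asymptotic curve $\limsup_n\mathrm{MDC}(\lfloor\varepsilon n\rfloor,T_n)$. This curve cannot equal $1/(\lceil1/\varepsilon\rceil-2)$ at two fractions in $(0,1/2)$ for which the values $k$ and $l$ of $\lceil1/\varepsilon\rceil$ differ by two or more. Along multiples $n$ of $kl$ the cover above is still available, and the deficit in (3.2) does not depend on $n$.

## 4 Optimality at a Given Breakdown Point

The bound (1.2) compares $T$ with estimators that may break down just beyond $m$ contaminants. One may prefer to prescribe the breakdown point and use (1.3). Fix $0<\alpha<1/2$, and let $r=\lfloor\alpha n\rfloor$ and $N=n-2r$. Step $k$ of (1.3) consists of the $m\le r$ with $\lceil N/m\rceil=k$, and the number of nonempty steps is of order $\sqrt n$.

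Let $\sigma_n$ be the largest number of these steps met by one estimator with tolerance at least $r$. Write

$$\lambda(x)=\frac{\log x}{\log\log x},\qquad \varphi=\frac{1+\sqrt5}2 .$$

**Theorem 4.** *For fixed $0<\alpha<1/2$ the following hold as $n\to\infty$.*

(a) $\varphi^{(1-o(1))\lambda(n)}\le\sigma_n\le2^{(1+o(1))\lambda(n)}$.

(b) *Along a subsequence, $\sigma_n=2^{(1+o(1))\lambda(n)}$.*

(c) *For every $\delta>0$, the sample sizes with $\sigma_n>\varphi^{(1+\delta)\lambda(n)}$ have natural density zero.*

Besides standard estimates for primes, the proof uses two classical results.

- *Wigert's theorem* (Hardy and Wright 1979, Theorem 317). If $\tau(M)$ is the number of divisors of $M$, then $\max_{M\le x}\tau(M)=2^{(1+o(1))\lambda(x)}$.
- *The flatness theorem*, with the bound of Kannan and Lovász (1988). There is an absolute constant $c_0\ge1$ with the following property. If a compact convex body in $\mathbb R^t$ has no integer point in its interior, then for some nonzero $z\in\mathbb Z^t$ the function $a\mapsto\langle z,a\rangle$ varies by at most $c_0t^2$ on the body.

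Let $e_k=k\lceil N/k\rceil-N$, the least nonnegative residue of $-N$ modulo $k$. The key fact is that an estimator can meet many steps only if many of their indices divide one integer of moderate size.

**Lemma 2.** *Let $x\ge N$ be sufficiently large, $t=\lceil2\log_2x\rceil$ and $W=\lceil c_0t^2\rceil$. Suppose that an estimator with tolerance at least $r$ meets all steps $k\in K$, where $|K|\ge2W$ and $e_k\ge E\ge1$ for all $k\in K$. Then some positive integer $M\le2Wx/E$ is divisible by at least $|K|/(8W)$ elements of $K$.*

**Proof:** For $k\in K$ choose $m_k$ on step $k$ with $\mathrm{MDC}(m_k,T)=1/k$. Then $km_k\ge N+e_k\ge N+E$. Also $E<k\le N$.

Let $K'=\{k\in K;\ k>W\}$ and $s=|K'|$, so that $s\ge|K|/2\ge t$. For a subset $J\subseteq K'$ of size $t$, consider the convex body

$$\Big\{a\in[0,\infty)^J;\ \frac N{N+E}\le\sum_{k\in J}\frac{a_k}k\le1\Big\}.$$

An integer point in its interior would have $\sum a_km_k\ge N$ and $\sum a_k/k<1$, contradicting (C). Let $z$ be given by the flatness theorem. On the $k$th coordinate axis the body contains the points with coordinates $k$ and $kN/(N+E)$. Hence

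$$|kz_k-lz_l|\le W,\qquad |kz_k|\le \frac{W(N+E)}E\le Z:=\frac{2Wx}E\qquad(k,l\in J).$$

After a change of sign some $z_k$ is positive. Then $kz_k>W$, so all the numbers $lz_l$ are positive. Consequently there is an integer $h\in[1,Z]$ such that each element of $J$ divides an integer in $[h,h+W]\cap[1,Z]$.

Let $K_h$ be the set of elements of $K'$ that divide an integer in this interval. We have shown that every $t$-subset of $K'$ lies in some $K_h$. If all $K_h$ had at most $s/2$ elements, counting these subsets would give

$$\binom st\le Z\,2^{-t}\binom st .$$

This is false for large $x$, because $2^t\ge x^2>Z$. So some $K_h$ has more than $s/2$ elements. One integer in its interval is then divisible by at least $s/(2W+2)\ge|K|/(8W)$ of them. $\square$

**Proof of Theorem 4:** Since $(1-2\alpha)n\le N<(1-2\alpha)n+2$, we have $\lambda(N)\sim\lambda(n)$ and $N/r=O(1)$. Moreover, each value of $N$ comes from a bounded number of sample sizes.

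*Upper bound in (a).* At most $\tau(N)$ indices have $e_k=0$. Apply Lemma 2 to the other steps that are met, with $x=N$ and $E=1$. This gives

$$\sigma_n\le\tau(N)+2W+8W\max_{M\le2WN}\tau(M).$$

As $W=O(\log^2N)$, Wigert's theorem yields the bound.

*Lower bound in (a).* Let $p_w$ be the $w$th prime, and take the largest $w$ with $p_w^{\,w}\le N$. Then $w\sim\lambda(N)$. The sum $\sum_v\binom{w-v}v$ is the $(w+1)$th Fibonacci number, which is at least $\varphi^{w-1}$. Choose $v$ with

$$\binom{w-v}v\ge\frac{\varphi^{w-1}}{w+1}.$$

Let $Q$ be the product of the first $w-v$ primes. Let $K$ consist of the divisors $k\ge N/r$ of $Q$ that have exactly $v$ prime factors. Then $|K|\ge\varphi^{(1-o(1))\lambda(n)}$. Every $k\in K$ satisfies $kQ\le N$ and $m_k:=\lceil N/k\rceil\le r$.

If nonnegative integers $a_k$ satisfy $\sum_{k\in K}a_k/k<1$, this sum is at most $1-1/Q$. Therefore

$$\sum_{k\in K} a_km_k\le\sum_{k\in K}\frac{a_k}k(N+k)\le\Big(1-\frac1Q\Big)\Big(N+\frac NQ\Big)<N.\tag{4.1}$$

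In particular $(k-1)m_k<N$, so $m_k$ lies on step $k$. Put $f(m_k)=1/k$ for $k\in K$, and $f=1$ elsewhere. By (4.1), $f$ satisfies (C). Theorem 1 and (1.3) give an L-estimator that meets every step in $K$.

*Part (b).* By Lemma 1, the mean of $x_{(r+1)},\dots,x_{(n-r)}$ has the curve $\min(1,m/N)$. It meets step $k$ whenever $k$ divides $N$ and $k\ge N/r$. Hence $\sigma_n\ge\tau(N)-O(1)$. When $n$ increases by one, $N$ changes by $\pm1$, so $N$ takes every large integer value. Wigert's theorem gives (b).

*Part (c).* Fix $\delta>0$, let $x$ be large, and take $W$ as in Lemma 2. Put $H=\varphi^{(1+\delta)\lambda(x)}$, and let $y$ run over the powers of two in $[1,x]$. Call a pair $(M,y)$ *rich* if $M\le2Wx$ and $M$ has more than $H$ divisors below $2y$. Call $N\le x$ *exceptional* if $\tau(N)>H$, or if there are a rich pair $(M,y)$ and a divisor $k$ of $M$ with

$$y\le k\le x,\qquad 1\le e_k\le4Wx/M.\tag{4.2}$$

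Suppose that $N$ is not exceptional. Split the steps with $e_k\ge1$ that an estimator meets into at most $(1+\log_2x)^2$ classes, of the form $y\le k<2y$, $E\le e_k<2E$. If a class had more than $8WH$ elements, Lemma 2 would provide an $M\le2Wx/E$ divisible by more than $H$ of them. The pair $(M,y)$ would be rich and (4.2) would hold. Thus

$$\sigma_n\le H+8WH(1+\log_2x)^2=\varphi^{(1+\delta+o(1))\lambda(x)}.\tag{4.3}$$

We next show that only $o(x)$ integers are exceptional. At most $x(1+\log x)/H=o(x)$ of them have $\tau(N)>H$. For given $M$, $y$ and $k$, at most

$$\frac{4Wx}M\Big(\frac xk+1\Big)\le\frac{8Wx^2}{My}$$

integers $N\le x$ satisfy (4.2). Since $\tau(M)\le x^{o(1)}$, the number of the remaining exceptional integers is at most

$$x^{2+o(1)}\sum_y\frac1y\sum_{M:\,(M,y)\text{ rich}}\frac1M.\tag{4.4}$$

We estimate the inner sum by Rankin's method. Put

$$P=(\log x)^{1/(1+\delta/2)},\qquad u=\frac{\log P}{\log\varphi},\qquad \psi(M)=\Big(\sum_{k\mid M}k^{-1/u}\Big)^u .$$

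Then $\varphi^u=P$ and $H^u=x^{1+\eta}$, where $\eta=\delta/(2+\delta)$. A rich pair has $\psi(M)\ge H^u/(2y)$. So the inner sum in (4.4) is at most

$$2y\,x^{-1-\eta}\sum_{M\le x^2}\frac{\psi(M)}M.\tag{4.5}$$

The function $\psi$ is multiplicative, and we bound the last sum by its Euler product over the prime powers $p^a\le x^2$. For $p>2P$, the identity $1+1/\varphi=\varphi$ gives

$$\psi(p^a)\le(1+p^{-1/u})^{au}\le(1+1/\varphi)^{au}=P^a.$$

The factor at such a prime is at most $(1-P/p)^{-1}\le e^{2P/p}$. These primes together contribute $\exp O(P\log\log x)$.

For $p\le2P$ we use $\psi(p^a)\le(a+1)^u\le(1+2\log_2x)^u$. Each of these at most $2P$ factors is at most $2(1+2\log_2x)^u=\exp O((\log\log x)^2)$. Altogether,

$$\sum_{M\le x^2}\frac{\psi(M)}M\le\exp O\big(P(\log\log x)^2\big)=x^{o(1)}.$$

By (4.5), the quantity (4.4) is at most $x^{1-\eta+o(1)}$.

Hence (4.3) holds for all but $o(x)$ sample sizes $n\le x$. We have $\lambda(n)\sim\lambda(x)$ uniformly for $x/\log x\le n\le x$, and $\delta$ was arbitrary. This proves (c). $\square$

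**Remark:** The trimmed mean meets at most $\tau(N)$ steps, which is less than $\log^2n$ for almost all $n$. It is therefore far from the record at a typical sample size. Theorem 4 concerns exact equality in finite samples, however. In the limit, the curve of the trimmed mean passes through the left end of every step.

## 5 Examples

Condition (C) gives the exact price of any list of requirements on the curve. We illustrate this with two estimators discussed by Croux.

**Example 1:** The estimator $\mathrm{WT}^r_n$ has at most $n/r$ nonzero weights, so a single contaminant can move it by at least $r/n$ times the range. The following result shows how much of this instability is forced by optimality at $r$.

**Proposition 1.** *Let $1\le r<n/2$, $j=\lceil n/r\rceil-2$ and $q=n-(j+1)r$. If $\mathrm{MDC}(r,T)=B(r)$, then $\mathrm{MDC}(1,T)\ge1/(jq)$. The mean of the $jq$ order statistics with ranks in the blocks (3.3) attains both values and is admissible.*

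**Proof:** A list of $j-1$ copies of $r$ and $q$ ones is a cover. Hence $(j-1)/j+q\,\mathrm{MDC}(1,T)\ge1$, which is the lower bound. By Lemma 1 the stated mean has the curve $\min(m,q)/(jq)$ for $m\le r$. For each such $m$, the list with $j-1$ copies of $r$, one copy of $m$ and $\max(0,q-m)$ ones is a cover of cost one. Corollary 2 applies. $\square$

For $n=100$ and $r=22$ this estimator averages the order statistics of ranks 23–34, 45–56 and 67–78. Its curve starts at $1/36$ and rises to the optimal value $1/3$. The curve of $\mathrm{WT}^{22}_{100}$ equals $1/3$ already at $m=1$. When $r$ divides $n$, the blocks join up and we recover the trimmed mean.

**Example 2:** Take $r=\lfloor n/4\rfloor$ and measure the distance of a curve from the bound (1.2) by

$$\Delta(T)=\max_{1\le m\le r}\{\mathrm{MDC}(m,T)-B(m)\}.$$

For the 25%-trimmed mean, $\Delta$ tends to $\max_{k\ge4}\{2/k-1/(k-1)\}=1/6$. This can be reduced by almost a quarter, and no further.

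**Proposition 2.** *For every $n\ge500$, the minimum of $\Delta(T)$ over all estimators is $23/180$, and it is attained by an L-estimator.*

**Proof:** By Theorem 1, applied to $B$ plus a constant, we must maximize

$$\frac{1-\sum_iB(m_i)}s\tag{5.1}$$

over all covers $m_1,\dots,m_s$. Since $m_i\le n/4$ and $N\ge n/2$, we have $s\ge2$. If $s=2$, both parts equal $n/4$ and (5.1) vanishes.

If $s\ge4$, use $B(m)>m/(n-m)$ and Jensen's inequality to get $\sum_iB(m_i)\ge s/(2s-1)$. Then (5.1) is at most

$$\frac{s-1}{s(2s-1)}\le\frac3{28}<\frac{23}{180}.$$

If $s=3$, put $k_i=\max\{4,\lceil n/m_i\rceil-1\}$. Then $B(m_i)\ge1/(k_i-1)$, and $m_i<n/k_i$ unless $m_i=n/4$. It follows that $\sum_i1/k_i>1/2$. Order the $k_i$ increasingly. If $k_1=k_2=4$, then $\sum_iB(m_i)>2/3$. The other possibilities are listed below.

| $(k_1,k_2)$ | $(4,5)$ | $(4,6)$ | $(4,7)$ | $(5,5)$ | $(5,6)$ |
|---|---|---|---|---|---|
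| largest $k_3$ | 19 | 11 | 9 | 9 | 7 |
| smallest $\sum_i1/(k_i-1)$ | $23/36$ | $19/30$ | $5/8$ | $5/8$ | $37/60$ |

So (5.1) is at most $(1-37/60)/3=23/180$. For $n\ge500$ the three numbers $\lceil n/k\rceil-1$ with $k=5,6,7$ have sum at least $107n/210-3\ge n/2+3/2\ge N$. They form a cover with $B$-values $1/4$, $1/5$ and $1/6$, which gives equality. $\square$
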